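# The Price of an Unknown Network in Private Federated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated bandit algorithms that pay for each link are usually given the communication graph, or else use all of its edges. We ask what a given regret costs when the agents must also pay to discover their neighbors. We work in the model of Li and Song, with $M$ agents, server links of price $c_1$ and agent-to-agent links of price $c_2$. For every graph, we characterize the achievable pairs of link cost and asymptotic regret up to universal constants. Without a server, reducing the regret by a factor $s$ takes $\Theta(s)$ links per agent in the worst case. With a server and $c_2\le c_1\le c_2M^2$, centralized-order regret costs $\Theta(M\sqrt{c_1c_2})$. Our algorithm is differentially private and needs no map of the network. It nevertheless matches every algorithm that holds a map with at most $M$ wrong edges. We also determine the value of a more accurate map.

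## I. Introduction

Li and Song [1] study private federated multi-armed bandits (MAB) in a master-worker, a decentralized and a hybrid structure, and charge for every link that is built. Their structures also differ in what is known. A decentralized agent cannot see the graph, and their protocol pays for all of its edges. The hybrid server is given the graphs for free and uses them to place sink agents [1, Remark 4]. In a network of vehicles, however, any such map is soon out of date.

This paper asks *how much must be spent on links to reach a given regret when the map is missing or partly wrong.*

We measure regret as a multiple $n$ of the regret of one optimal private learner. Thus $n=O(1)$ is full cooperation and $n=M$ is none. On unknown graphs with at most $dM$ edges, the worst-case cost turns out to be of order
$$M\cdot\min\{\,c_1,\ \sqrt{c_1c_2},\ c_2d,\ c_2M/n\,\}.\tag{1}$$

The first term is the master-worker structure, in which every agent calls the server. The last two are the decentralized structure. There the agents either try every edge, or accept a speedup $M/n$ proportional to the number of links per agent.

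The second term is the hybrid structure. A group of $x$ agents may need about $x^2$ links to find an edge that leaves it. Calling the server becomes cheaper at $x\approx\sqrt{c_1/c_2}$, so each agent pays the geometric mean of the two prices.

Formula (1) follows from a result for individual graphs. Split the graph by cutting at most $m$ edges, and charge each piece the smaller of a cap $a$ and the price of all its edges. We prove that the largest total charge governs the trade-off for a map with $m$ wrong edges. At $m=M$, an algorithm with no map attains the same bound.

## II. Related Work

Communication in cooperative bandits has mainly been studied on known networks. With a server, Wang et al. [2] reach near-optimal minimax regret by sending $O(M\log(MK))$ numbers, and prove an $\Omega(M)$ lower bound. Letting one leader explore makes the cost independent of the horizon [3]. Yang et al. [4] use $O(KM\log(1/\Delta))$ messages on the complete graph, and Barnea et al. [5] handle general graphs with $O(\log T)$ communication rounds. We know of no bandit lower bound that charges for discovering the graph. Ours reaches $\Omega(M^2)$ links, even with messages of unlimited size.

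In distributed computing, broadcast and leader election on unknown graphs can require $\Omega(|E|)$ messages [6], [7], and there are bounds in terms of conductance [8]. We borrow from this literature the device of hiding a connection by switching two edges. Those bounds concern worst-case families, a single link price and a task that must be completed. Bandit agents may instead stay apart and pay in regret, and our bounds hold around every graph. Graph-by-graph optimality has been studied for running time [9].

Our first sampling step is an adaptive substitute for the random $k$-out theorem of Holm et al. [10], which Chen and Chen [11] extended to all $k\ge2$. Its short proof uses the exposure argument of [12] and a degree-based grouping in the spirit of [13]. Our learning routine is private arm elimination as in [1], [14], and our changes of measure follow [15]–[17]. What is new is the graph parameter and the matching bounds that tie it to regret.

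## III. System Model and Problem Formulation

### A. Federated Multi-Armed Bandit Framework

In each of $T$ slots, each of $M\ge2$ agents pulls one of $K\ge2$ arms. Rewards lie in $[0,1]$ and are independent across agents, arms and slots. Their law depends only on the arm. The best arm is unique, with mean $\mu^*$. Arm $k$ has gap $\Delta_k=\mu^*-\mu_k$, and $\Delta$ is the smallest positive gap. The regret $R(T)$ is the expected sum of the gaps of all pulls. For a privacy level $\epsilon\in(0,\infty]$, put
$$H=\sum_{k:\Delta_k>0}\Big(\frac1{\Delta_k}+\frac1\epsilon\Big).$$
For Bernoulli means bounded away from $0$ and $1$, the optimal regret of one private learner has order $H\log T$ [14]–[16].

### B. Communication Structures and Cost

A *network* is a connected simple graph on the agents $1,\dots,M$, in which each agent has a distinct local name, or *port*, for each of its edges. Agent $i$ knows $M,K,T$, the prices, its label and its $d_i$ ports. It does not know where the ports lead.

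In a slot, an agent may *call* any of its ports, at price $c_2\in(0,\infty)$ each. A call between an agent and the server, in either direction, costs $c_1\in(0,\infty]$. The decentralized structure is the case $c_1=\infty$. The calls of a slot are chosen before any is answered. A call builds a two-way link of unlimited capacity for that slot, and the callee sees which port it arrives on. Algorithms may share random coins.

Let $\mathcal N_m(G)$ be the set of networks obtained from $G$ by at most $m$ edge insertions and deletions, where an edge includes its two port names. An algorithm for $\mathcal N_m(G)$ may depend on $G$. That is, it holds a map with at most $m$ wrong edges.

### C. Differential Privacy Guarantee

**Definition 1.** The *record* of a run lists all pulled arms, calls and messages. An algorithm is $\epsilon$-differentially private if, on every network, changing the rewards of one agent in one slot multiplies the probability of any set of records by at most $e^\epsilon$.

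Unlike the definition in [1], this covers the arms and all messages jointly. Taking $\epsilon=\infty$ removes the constraint.

**Definition 2.** A pair $(B,n)$ with $B>0$ and $n\ge1$ is *achievable* on a class of networks if some $\epsilon$-differentially private algorithm satisfies the following on every network of the class and every instance. Its expected cost is at most $B$ for all $T$, and $\limsup_{T\to\infty}R(T)/\log T\le nH$.

Let $e(S)$ be the number of edges inside a set $S$. Define
$$\psi_G(m,a)=\max_{\mathcal P}\sum_{S\in\mathcal P}\min\{a,c_2e(S)\},\qquad \Psi_G(m,a)=M\min\{a,c_2\}+\psi_G(m,a).$$
Here $\mathcal P$ ranges over the partitions of $G$ into connected parts with at most $m$ edges between parts. For a target $(B,n)$ we set
$$a=\min\{c_1,B/n\}.$$
This is the price of giving up a search. A group either calls the server, or stays alone and uses one of the $n$ units of regret.

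**The aim is to show that $(B,n)$ is achievable on $\mathcal N_m(G)$, up to constants, exactly when $\Psi_G(m,a)=O(B)$.**

## IV. Federated Multi-Armed Bandits on an Unknown Network

### A. Algorithm Description

Our algorithm, PS-MAB, first builds a forest and then learns on it.

*1) Probe-or-Sink protocol.* An edge is *used* once it has been called, and its ends then know each other's labels. In a *tour*, the agents take turns by label. An agent not yet visited sends a token depth-first through its component of used edges. The token carries the labels and degrees it has seen, so it travels only along a spanning tree. A second pass announces the result. A tour takes at most $4M$ calls and $O(M^2)$ slots.

**Algorithm 1 (Probe-or-Sink).** All agents pull arm 1 throughout. If $a<c_2$, every agent is an *island* and its own *sink*. Otherwise:

1. **Form parts.** With a map ($m<M$), run a tour in which the token tries the edges of the map, and crosses an edge only if the call confirms it. Without a map ($m=M$), do the following.
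   - (a) Agent $i$ has class $\ell$ if $2^\ell\le d_i<2^{\ell+1}$. Agents take turns of $2^{\ell+1}$ slots, by decreasing class and then by label. An agent that is unmarked at its turn marks itself. It calls its ports one by one and marks the callees, until it reaches one that is already marked or has no port left.
   - (b) Each agent $i$ calls each of its ports independently with probability $1/d_i$. Run a tour.

   The components found by the tour are the *parts*.
2. **Probe.** A part $S$ is *light* if $c_2\sum_{i\in S}d_i\le a$. The agents of light parts call all their ports.
3. **Choose sinks.** Run a tour. Its trees are the islands and their roots are the sinks.

If $c_1\le B/n$, all agents form one *team*, led by agent 1. When there are several islands, their sinks communicate through the server. If $c_1>B/n$, each island is a team, led by its sink.

*2) Private elimination.* A team of $s$ agents with horizon $T$ uses $L=\log(4KMT^2)$ and
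$$N_r=8\cdot4^rL+16\cdot2^r(L+\sqrt{sL})/\epsilon .$$

**Algorithm 2.** For $r=1,2,\dots$, while at least two arms are active:

1. Each agent pulls each active arm $\lceil N_r/s\rceil$ times. It adds independent Laplace noise of scale $1/\epsilon$ to each reward sum.
2. The team adds up these sums along its trees and divides by $s\lceil N_r/s\rceil$.
3. Arms whose estimate is more than $2^{-r}$ below the largest are removed, and the result is sent back. Agents pull an active arm while they wait.

The last arm is then played until the horizon.

*3) Two versions.* In the *epoch version*, every team runs Algorithm 2. The *one-round version* uses a leader, as in [3]. For $T_0=\lceil\log^2T\rceil$ slots, every agent runs Algorithm 2 alone, with horizon $T$ if it is a leader and $T_0$ otherwise. Each leader then sends its first active arm to its team, which plays that arm from then on.

**Theorem 1 (Performance of PS-MAB).** *Let $0\le m\le M$, $\Psi=\Psi_G(m,a)$ and $J=1+n\Psi/B$. On every network in $\mathcal N_m(G)$:*

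- *both versions are $\epsilon$-differentially private;*
- *the one-round version has expected cost $O(\Psi)$ and $\limsup R(T)/\log T=O(JH)$;*
- *the epoch version has expected cost $O(\Psi\log(4/\Delta))$ and, for every $T$,*
$$R(T)=O\big(JHL+K\sqrt{JML}/\epsilon+KM+M^3\big).$$

*The constants are universal. For $m=M$ the algorithm does not use $G$.*

*Proof outline:* Step 1 spends $O(M)$ calls and leaves $O(m)$ edges between parts in expectation. A light part then pays for its own edges, and any other part accounts for at most one sink. Together these charges form a sum of the kind maximized in $\psi_G$. Each team has the leading regret of one learner. Appendix B gives the details.

## V. A Matching Lower Bound for Every Graph

Fix a Bernoulli instance $\mu$ with means in $[1/4,3/4]$. For each suboptimal arm $k$, let $\mu^k$ be the instance in which that arm's mean is raised to $\mu^*+\Delta_k/4$. Put
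$$h_k=\frac{\log T}{60\min\{\Delta_k^2,\epsilon\Delta_k\}}.$$

**Theorem 2 (Lower bound).** *Let $T\ge\max\{2,\,2\max_kh_k\}$. Suppose that, on every network in $\mathcal N_m(G)$, an $\epsilon$-differentially private algorithm has*

- *expected cost at most $B$ on $\mu$ and on every $\mu^k$;*
- *regret at most $2nH\log T$ on $\mu$;*
- *regret less than $\Delta_kT^{3/4}/32$ on every $\mu^k$.*

*Then $\Psi_G(m,a)=O(B)$. The hypotheses are needed only on a finite set of networks, independent of $T$, none of which has more edges than $G$.*

*Proof outline:* We cut $G$ along a maximizing partition and reconnect the parts in a chain by random edge switches. Finding a switch costs a constant fraction of the spare edges on its smaller side. A part that is likely to remain unconnected must explore every suboptimal arm by itself. Hence, on average, a part pays for a search, for the server, or for one unit of regret. See Appendix C.

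An algorithm achieving $(B,n)$ satisfies these hypotheses for large $T$. The two theorems therefore combine as follows.

**Corollary 1.** *There is a universal $\kappa\ge1$ such that, for every $G$, $m\le M$, $c_1$, $c_2$, $K$ and $\epsilon$:*

- *if $(B,n)$ is achievable on $\mathcal N_m(G)$, then $\Psi_G(m,a)\le\kappa B$;*
- *if $\Psi_G(m,a)\le tB$ with $t\ge1$, then $(\kappa tB,\kappa tn)$ is achievable on $\mathcal N_m(G)$.*

*In particular, if any algorithm that knows $G$ achieves $(B,n)$ on $\mathcal N_M(G)$, then PS-MAB achieves $(\kappa^2B,\kappa^2n)$ there without a map.*

## VI. Decentralized and Hybrid Structures

### A. Performance Analysis

*1) Communication-regret trade-off.*

**Corollary 2.** *Let $d\ge1$ and $n\le M/(4\kappa)$, and let $B^*$ be the quantity (1). On the networks with at most $dM$ edges, $(O(B^*),O(n))$ is achievable, and every achievable $(B,n)$ has $B=\Omega(B^*)$.*

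On dense graphs, the cost thus grows linearly with the speedup until the speedup reaches $\sqrt{c_1/c_2}$. A further constant factor then buys full cooperation.

*2) Value of a map.*

**Corollary 3.** *Fix a sufficiently large constant $n$. Let $M$ be large, $m\le M$ and $c_2\le c_1\le c_2M$. For the worst $G$, the cost needed on $\mathcal N_m(G)$ is*
$$\Theta\big(c_2M+\min\{c_1m,\ M\sqrt{c_1c_2}\}\big).$$

Each wrong edge therefore costs about one server link, until the map becomes useless. Both corollaries are proved in Appendix D.

*3) Typical graphs.* Table I compares decentralized costs at $n=O(1)$. For the star and the ring, $\psi_G\le c_2M$. If $G$ has conductance $\phi$, every part but one has at least $2\phi e(S)$ boundary edges. This gives $\psi_G(M,a)\le a+c_2M/\phi$, and we take $B=c_2M$. The chain of cliques is treated in Appendix D.

**Table I.** Order of the cost in units of $c_2$, omitting the number of epochs. The last row is optimal on $\mathcal N_M(G)$.

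| | Star | Ring | Complete | $d$-regular expander | Chain of $x$-cliques, $x\ll M$ |
|---|---|---|---|---|---|
| Bound of [1] | $M$ | $M^2$ | $M^2$ | $dM\log M$ | $M^2$ |
| PS-MAB | $M$ | $M$ | $M$ | $M$ | $Mx$ |

### B. Discussion

*1) Delay.* The term $M^3$ in Theorem 1 comes from taking turns, and it exceeds the delay term of [1], which is $M$ times the diameter. If only the worst-case cost is wanted, most of this loss can be avoided.

**Corollary 4.** *Let $c_2\le a\le c_2M^2$, and let the agents know a bound $D$ on the diameter. With a different set-up and no map, Theorem 1 holds with $M\sqrt{ac_2}$ in place of $\Psi$ and $MD\log M$ in place of $M^3$.*

*2) Heterogeneous reward structure.* As in [1], let the means vary across agents, and define the gaps from their averages. Staying alone is then no longer an option.

**Corollary 5.** *Let rewards be heterogeneous and $c_1\le c_2M$. With $a=c_1$, the epoch version satisfies its bounds in Theorem 1 with $J=1$. Conversely, any algorithm for $\mathcal N_m(G)$ with expected cost at most $B$ and regret $o(T)$ on all instances has $B=\Omega(\Psi_G(m,c_1))$.*

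The proofs are in Appendix E.

## VII. Conclusion

When links must be discovered as well as used, one partition parameter determines the cost of cooperation on every graph. It gives a linear law for decentralized agents and a geometric-mean law for the hybrid structure. The characterization is tight up to constants for the coefficient of $\log T$. Our finite-horizon guarantee spends an extra factor $\log(4/\Delta)$ on links, and we do not claim that its additive terms are optimal.

## Appendix

### A. Useful Facts

**Fact 1 (Hoeffding).** The average of $N$ independent variables in $[0,1]$ is more than $z$ from its mean with probability at most $2e^{-2Nz^2}$.

**Fact 2.** If $Z$ is a sum of $s$ independent Laplace variables of scale 1, then $\Pr\{|Z|>4(L+\sqrt{sL})\}\le2e^{-L}$.

To see this, take $\theta=\min\{1/2,\sqrt{L/(2s)}\}$. Then $\mathbb Ee^{\pm\theta Z}=(1-\theta^2)^{-s}\le e^{2s\theta^2}\le e^L$ and $2L/\theta\le4(L+\sqrt{sL})$, so Markov's inequality applies.

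We suppress the argument $a$ from now on. We often use that $x\mapsto\min\{a,x\}$ is subadditive.

**Lemma 1.** *(i) For integers $f,m\ge0$, $\psi_G(f)\le\big(1+\frac{4f}{m+1}\big)\psi_G(m)$.*

*(ii) If $m\le M$ and $G'\in\mathcal N_m(G)$, then $\Psi_{G'}(m)\le9\Psi_G(m)$.*

*Proof.* (i) Take a partition attaining $\psi_G(f)$. Its boundary sizes sum to at most $2f$. Put its parts into consecutive groups, opening a new group whenever the next part would raise the group's total boundary above $m$. Two consecutive groups have total boundary at least $m+1$, so there are at most $1+4f/(m+1)$ groups.

A group with one part contributes at most $\psi_G(0)\le\psi_G(m)$. Any other group has total boundary at most $m$. Together with the components of the remaining graph, it forms a partition allowed in $\psi_G(m)$. So it too contributes at most $\psi_G(m)$.

(ii) Take a partition attaining $\psi_{G'}(m)$ and split its parts into their components in $G$. At most $2m$ edges of $G$ run between the new parts, and at most $m$ edges of $G'$ are missing from $G$. Hence $\psi_{G'}(m)\le\psi_G(2m)+m\min\{a,c_2\}$. Now apply (i). ∎

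### B. Proof of Theorem 1

Let $G'$ be the true network.

**Step 1: The parts.** Assume $a\ge c_2$, and let $f$ be the number of edges of $G'$ between parts.

With a map, the parts are the components of the graph of edges common to $G$ and $G'$, so $f\le m$. Each wrong edge of the map is tried at most twice, so the tour makes $O(M)$ calls.

Without a map, each call in (a) either marks its callee or ends the turn of a caller that has just marked itself. There are thus at most $M$ such calls. Call the components of these edges *groups*.

A turn either attaches a new star to exactly one existing group, or founds a new group containing the caller and all its neighbors. Every member of a group was unmarked when the founder's turn began, so its class is at most the founder's. Therefore
$$d_i<2|U|\quad\text{for every agent } i \text{ of every group } U.\tag{2}$$

Step (b) makes $M$ calls in expectation. Edges are called independently, and edge $g$ is called with probability $p_g\ge1/d_i$ for either end $i$. Reveal these outcomes in a fixed order. Say that an edge is *open* if, just before it is revealed, its ends are not connected through the groups and the called edges revealed so far. Every edge between final parts was open, so
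$$\mathbb Ef\le\mathbb E\,\#\{\text{open edges}\}=\mathbb E\sum_{g\text{ open and called}}\frac1{p_g}.$$
The open called edges form a forest on the groups. Root it, and charge each edge to its child group $U$. By (2) the charge is below $2|U|$. Hence $\mathbb Ef\le2M$.

In both cases, Lemma 1(i) gives $\mathbb E\,\psi_{G'}(f)\le9\psi_{G'}(m)$.

**Step 2: The islands.** Each island is a union of parts. If all its parts are light, then no edge leaves it, and it is the whole network. Let $Q$ be the number of islands if there are at least two, and $Q=0$ otherwise. Then $Q$ is at most the number of parts that are not light. Consequently,
$$(\text{cost of probing})+aQ\le\sum_S\min\Big\{a,\,c_2\sum_{i\in S}d_i\Big\}\le2\psi_{G'}(f)+2c_2f .$$
The other calls cost $O(c_2M)$ in expectation, and $c_2M\le\Psi$. By Lemma 1(ii),
$$\mathbb E[\text{set-up cost}+aQ]=O(\Psi).\tag{3}$$
If $a<c_2$, then (3) also holds, because no call is made and $aQ=aM\le\Psi$.

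If $c_1\le B/n$, there is one team, and a round trip pays $2c_1Q=2aQ$ for the server. Otherwise $a=B/n$, and the expected number of teams is at most $1+\mathbb EQ=O(J)$. Tree edges exist only if $a\ge c_2$, and then they cost at most $2c_2M\le2\Psi$ per round trip. So one round trip of all teams has expected cost $O(\Psi)$. It lasts $\tau=O(M)$ slots, and the set-up lasts $O(M^2)$ slots.

**Step 3: One team.** Condition on the forest. By Facts 1 and 2, an estimate in epoch $r$ has sampling error and noise error at most $2^{-r}/4$ each, except with probability $4e^{-L}$. There are at most $KT$ estimates. All of them are therefore accurate with probability at least $1-1/(MT)$. The failure event adds at most 1 to the regret and at most 1 to the expected number of epochs.

When all estimates are accurate, the best arm is never removed, and every arm active in epoch $r$ has $\Delta_k\le4\cdot2^{-r}$. There are then at most $\log_2(4/\Delta)$ epochs. The team's regret is at most
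$$1+\sum_{k:\Delta_k>0}\Delta_k\sum_{r:2^r\le4/\Delta_k}(N_r+s)+\sum_{r\ge1}4s\tau2^{-r}=O\big(HL+K\sqrt{sL}/\epsilon+Ks+s\tau\big).\tag{4}$$

**Step 4: The two versions.** For the epoch version, sum (4) over the teams. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\sum\sqrt s=O(\sqrt{JM})$. The set-up adds regret $O(M^3)$. The cost bound follows from (3) and the number of epochs.

For the one-round version, the cost is that of the set-up and one downward pass. Fix the instance and let $T\to\infty$. By (4) with $s=1$, the first $T_0$ learning slots cost a leader $O(H\log T)$ and any other agent $o(\log T)$. A leader with accurate estimates finishes in $O(\log T)$ slots, with a constant depending on the instance. For large $T$, it thus sends the best arm with probability at least $1-1/(MT)$. The remaining regret is bounded in $T$.

**Step 5: Privacy.** Fix the set-up coins, which do not depend on rewards. The list of all noisy sums determines the record, and its earlier entries determine which rewards enter each later sum. Its density is a product of Laplace densities. Changing one agent's rewards in one slot moves the center of at most one factor, by at most 1. The density thus changes by a factor of at most $e^\epsilon$. ∎

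### C. Proof of Theorem 2

We regard an algorithm as a collection of local rules, extended arbitrarily to histories that cannot occur. Fix a network and a nonempty proper set $S$ of agents. Call $S$ *isolated* if no link is ever built between $S$ and another agent or the server. Let $\pi_\nu(S)$ be the probability, on instance $\nu$, that $S$ is not isolated.

**Step 1: An isolated set must explore.**

**Lemma 2.** *Let $X$ count the pulls of arm $k$ in $S$. If $\pi_\mu(S)+\pi_{\mu^k}(S)\le1/4$, then $\mathbb E_\mu X\ge h_k/4$.*

*Proof.* Write $h=h_k$ and suppose otherwise. Then $\Pr_\mu\{X>h\}\le1/4$. Let $\mathcal E$ be the event that $S$ is isolated and $X\le h$.

Run the agents of $S$ with no call arriving from outside. Let $A$ be the event that they never call out and pull arm $k$ at most $h$ times. Likewise, run the other agents and the server with no call arriving from $S$. Let $A'$ be the event that they never call into $S$. Then $\mathcal E=A\cap A'$. Apart from the coins, $A$ depends only on the rewards inside $S$, and $A'$ only on those outside.

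Let $\widetilde P$ draw rewards from $\mu$ inside $S$ and from $\mu^k$ outside. A union bound gives
$$\widetilde P(\mathcal E)\ge1-\big(\pi_\mu(S)+\tfrac14\big)-\pi_{\mu^k}(S)\ge\tfrac12.\tag{5}$$
The laws $\widetilde P$ and $\Pr_{\mu^k}$ differ only in the mean of arm $k$ inside $S$. The two means are $p=\mu_k$ and $p'=p+\delta\in[1/4,7/8]$, where $\delta=5\Delta_k/4$.

*Case $\epsilon\ge\Delta_k$.* Draw the rewards of arm $k$ in $S$ from one i.i.d. sequence, in the order of the pulls. The event $\mathcal E$ involves only its first $\lfloor h\rfloor$ entries. The likelihood ratio of one entry has second moment $1+\delta^2/(p'(1-p'))\le1+15\Delta_k^2$. By Cauchy–Schwarz,
$$\tfrac14\le\widetilde P(\mathcal E)^2\le(1+15\Delta_k^2)^h\Pr\nolimits_{\mu^k}(\mathcal E)\le T^{1/4}\Pr\nolimits_{\mu^k}(\mathcal E).$$

*Case $\epsilon<\Delta_k\le1/2$.* Fix an array $\omega$ of arms for the agents of $S$, with at most $h$ pulls of arm $k$. Consider the probability that $\mathcal E$ occurs and $S$ plays $\omega$, given all rewards of arm $k$ in $S$. It depends only on the at most $h$ rewards that $\omega$ collects. By privacy, flipping one of them changes it by a factor of at most $e^\epsilon$, and this property survives averaging over the others.

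If $g_0,g_1\ge0$ are within a factor $e^\epsilon$ of each other, then $|g_1-g_0|\le(e^\epsilon-1)\min\{g_0,g_1\}$. Hence
$$(1-p)g_0+pg_1\le\big(1+\delta(e^\epsilon-1)\big)\big((1-p')g_0+p'g_1\big).$$
Change the means of the collected rewards one at a time, use $e^\epsilon-1\le2\epsilon$, and sum over $\omega$. This gives $\widetilde P(\mathcal E)\le e^{2\epsilon\delta h}\Pr_{\mu^k}(\mathcal E)\le T^{1/4}\Pr_{\mu^k}(\mathcal E)$.

In both cases $\Pr_{\mu^k}(\mathcal E)\ge T^{-1/4}/4$. On $\mathcal E$, the set $S$ makes at least $T/2$ pulls of other arms, each with gap at least $\Delta_k/4$ under $\mu^k$. The regret on $\mu^k$ is then at least $\Delta_kT^{3/4}/32$, a contradiction. ∎

**Step 2: Many sets.**

**Lemma 3.** *Take a random network in $\mathcal N_m(G)$, fixed disjoint proper sets $S_j$, and weights $0\le w_j\le a$. Suppose that $\mathbb E\sum_jw_j\pi_\nu(S_j)\le4B$ for $\nu=\mu$ and for every $\nu=\mu^k$. Then $W=\sum_jw_j\le1000B$.*

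*Proof.* Fix $k$. By Markov's inequality, the sets violating the hypothesis of Lemma 2 have expected total weight at most $32B$. Since $w_j\le B/n$, the expected number of other sets is at least $n(W/B-32)$. Also $\Delta_kh_k/4\ge(1/\Delta_k+1/\epsilon)\log T/480$. Applying Lemma 2 and summing over $k$ gives
$$2nH\log T\ge n(W/B-32)\,H\log T/480 .$$
Thus $W\le992B$. ∎

Apply Lemma 3 first to $G$ itself, with the singletons and weights $\min\{a,c_2\}$. A link costs at least this weight and touches at most two agents, so the hypothesis holds. We obtain
$$M\min\{a,c_2\}\le1000B.\tag{6}$$

**Step 3: Hiding the connections.** Let $m'=\lfloor m/5\rfloor$. By Lemma 1(i), $\psi_G(m)\le21\psi_G(m')$. Take a partition attaining $\psi_G(m')$, and put $b(S)=\lfloor(e(S)-|S|+1)/2\rfloor$. Since $e(S)\le2b(S)+|S|$,
$$\psi_G(m')\le M\min\{a,c_2\}+2\sum_S\min\{a,c_2b(S)\}.\tag{7}$$
While there are several parts and one has $b(S)=0$, merge it with an adjacent part. This does not decrease the last sum. If one part remains, that sum is at most $a\le B$, and we are done.

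Otherwise, order the parts as $S_1,\dots,S_q$ with $b_1\ge\dots\ge b_q\ge1$, where $b_j=b(S_j)$. In each $S_j$, fix a spanning tree and two disjoint sets $F_j^-,F_j^+$ of $b_j$ non-tree edges each.

Delete all edges between parts. For each $j<q$, choose $yz\in F_j^+$ and $y'z'\in F_{j+1}^-$ uniformly and independently. Replace them by $yy'$ and $zz'$, reusing the same four ports. Call this *switch $j$*.

The resulting network is simple and connected, and has no more edges than $G$. Since $q-1\le m'$, it differs from $G$ in at most $m'+4(q-1)\le m$ edges. The ports that an agent sees do not depend on the random choices.

**Step 4: The cost of finding a switch.** Fix an instance $\nu$. Probabilities now include the random switches. Let $\alpha_j$ be the probability that an edge of switch $j$ is called, with $\alpha_0=0$. Let $Y_j$ count the calls on ports of $F_j^+\cup F_{j+1}^-$, and write $b=b_{j+1}$. We claim that
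$$\mathbb EY_j\ge b\,\alpha_j/2.\tag{8}$$

Fix the rewards, the coins and all other switches. Run the algorithm with switch $j$ undone. List the edges of $F_j^+\cup F_{j+1}^-$ that it calls as $g_1,\dots,g_\ell$, in order of first call. This list does not depend on switch $j$, and each entry is chosen for that switch with probability at most $1/b$.

The true run places the same calls up to and including the first slot in which a port of a chosen edge is called. So the switch is called with probability at most $\min\{\ell,b\}/b$. Moreover, $Y_j\ge i$ whenever $i\le\ell$ and none of $g_1,\dots,g_{i-1}$ is chosen. The conditional mean of $Y_j$ is therefore at least
$$\sum_{i=1}^{\min\{\ell,b\}}\Big(1-\frac{i-1}b\Big)\ge\frac{\min\{\ell,b\}}2 .$$
Averaging proves (8).

**Step 5: Summing up.** Let $\sigma_j$ be the probability that $S_j$ has a link with the server. Different $Y_j$ count different calls, so (8) gives
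$$\sum_{j<q}\Big(\tfrac12c_2b_{j+1}\alpha_j+c_1\sigma_j\Big)\le B .$$
For $j<q$, put $w_j=\min\{a,c_2b_{j+1}\}$. This is at most each of $c_2b_j$, $c_2b_{j+1}$ and $c_1$. Since $\mathbb E\pi_\nu(S_j)\le\alpha_{j-1}+\alpha_j+\sigma_j$, we get $\mathbb E\sum_jw_j\pi_\nu(S_j)\le4B$.

Lemma 3 now gives $\sum_{j\ge2}\min\{a,c_2b_j\}\le1000B$. The term $j=1$ is at most $a\le B$. Together with (6) and (7), this proves $\Psi_G(m)=O(B)$. ∎

### D. Proofs of Corollaries 2 and 3

*Corollary 2.* Since $e(S)\le|S|^2$, a part contributes at most $\min\{a|S|,\sqrt{ac_2}\,|S|,c_2e(S)\}$. Every network in the class therefore satisfies
$$\Psi_G(M)\le2M\min\{a,\sqrt{ac_2},c_2d\}.\tag{9}$$
For $B=B^*$ this is at most $2B^*$. Indeed, $a\le c_1$ covers the first three cases of (1), and in the fourth $a\le c_2M^2/n^2$. Theorem 1 gives the upper bound.

For the lower bound, let $G$ be a chain of $\lfloor M/x\rfloor$ cliques of size $x$, followed by the remaining single agents, with one edge between consecutive pieces. It has at most $xM$ edges. Counting both terms of $\Psi$, each clique contributes at least $\min\{a,c_2x^2/2\}$. For $x\le d$, the networks used in Theorem 2 belong to the class. Hence an achievable pair satisfies
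$$\kappa B\ge\frac M{2x}\min\{c_1,\,B/n,\,c_2x^2/2\}.$$
If also $x\le M/(4\kappa n)$, the minimum cannot be $B/n$. It follows that
$$B=\Omega(M\min\{c_1/x,\,c_2x\}).$$
Taking $x=\lfloor\min\{d,\,M/(4\kappa n),\,\max\{1,\sqrt{c_1/c_2}\}\}\rfloor$ gives $B=\Omega(B^*)$. Taking $c_1=\infty$ and $d=x$ gives the last column of Table I. ∎

*Corollary 3.* A partition with at most $m$ crossing edges has at most $m+1$ parts, so $\psi_G(m)\le c_1m+c_2M$. With (9), this gives the upper bound.

For $M>\kappa n$, the inequality $M\min\{a,c_2\}\le\kappa B$ forces $B=\Omega(c_2M)$, and hence $a=\Omega(c_1)$. In the chain with $x=\lfloor\sqrt{c_1/c_2}\rfloor$, cut off the first $\min\{m,\lfloor M/x\rfloor\}$ cliques. Each contributes $\Omega(c_1)$ to $\Psi_G(m)$. ∎

### E. Proofs of Corollaries 4 and 5

*Corollary 4.* Let $x=\lceil\sqrt{a/c_2}\rceil\le M$. In one slot, each agent $i$ calls $\min\{d_i,x\}$ ports. Every agent then has at least $x$ agents within $D+1$ used edges. Indeed, if no degree exceeds $x$, all edges are used. Otherwise, a shortest path to the nearest agent of degree above $x$ is used, and so are $x$ edges at its end.

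Run stages $r=0,\dots,\lceil\log_2x\rceil$, each of $D+1$ slots. At the start of stage $r$, each unattached agent becomes a sink, and thereby attached, with probability $\min\{1,2^r/x\}$. A newly attached agent immediately calls its used edges once, and unattached callees join its tree.

An agent is unattached after stage $r$ only if its $x$ nearby agents were all unattached at the start and none became a sink. This has probability at most $e^{-2^r}$. The expected number of sinks is thus at most
$$\frac Mx\Big(1+\sum_{r\ge0}2^{r+1}e^{-2^r}\Big)=O(M/x).$$
At most $3Mx$ calls are made, and all agents end up attached. The duration and the tree depths are $O(D\log M)$. One round trip tells each tree its size.

So (3) holds with $M\sqrt{ac_2}$ in place of $\Psi$, and the rest of Appendix B applies with $\tau=O(D\log M)$. ∎

*Corollary 5.* There is one team, and all agents contribute equally many pulls to each estimate. The estimates are therefore centered at the average means, and Step 3 of Appendix B applies unchanged.

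For the converse, let $\eta=1/(8M)$, $\mu=(\frac12+\eta,\frac12,0,\dots,0)$ and $\mu'=(\frac12+\eta,\frac34,0,\dots,0)$. Let $X$ count the pulls of arm 2 in a proper set $S$. Sublinear regret gives $\Pr_\mu\{X>T/2\}\le1/4$ for large $T$.

Suppose that $\pi_\mu(S)+\pi_{\mu'}(S)\le1/4$. As in (5), $X\le T/2$ has probability at least $1/2$ on the instance with $\mu$ inside $S$ and $\mu'$ outside. On that instance, arm 2 is best by at least $\eta$. The regret is then at least $\eta T/4$, which is impossible for large $T$.

Thus $\pi_\mu(S)+\pi_{\mu'}(S)>1/4$ for every $S$, and Markov's inequality alone gives $W\le32B$ in Lemma 3. For singletons this yields $M\min\{c_1,c_2\}\le32B$, so $a=c_1\le32B$. Steps 3–5 of Appendix C complete the proof. ∎
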